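# Sharp Limits on the Delay and Revenue Advantage of Shared-Use over Exclusive-Use Spectrum in Cognitive Radio Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A channel that primary users (PUs) occupy a fraction $\beta$ of the time has the same mean capacity as an uninterrupted band of relative width $1-\beta$. This paper determines how much better the interrupted channel can be for delay-sensitive secondary users (SUs). The SUs arrive as a Poisson stream, have i.i.d. service times of finite variance, and are served in order of arrival, resuming after interruptions. The PU traffic is stationary, ergodic and independent of the SUs. For every $\beta$, we show that the infimum of the ratio of shared-use to exclusive-use mean delay, over all PU traffic, service distributions and stable loads, is exactly $1-\beta^2+\beta^3/3$. Interruptions can therefore divide the delay by a factor arbitrarily close to three, but never by three. For ON-OFF renewal traffic with finite-variance ON periods, the best factor is two, and we give a necessary and sufficient condition for any gain to be possible. Finally, with uniformly distributed delay sensitivities, a shared-use monopolist obtains at most $2/(2-\beta^2)$ times the optimal revenue and social welfare of the exclusive-use monopolist. This factor is also sharp.

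## I. Introduction

Dynamic spectrum access offers an operator two kinds of lease. Under shared use, the operator transmits whenever the PUs are silent. Under exclusive use, it holds a band that is never interrupted. Tran, Hong, Han and Lee [1] studied how operators of both kinds should price their service to delay-sensitive SUs, allowing general distributions for the service times and for the PUs' ON and OFF periods.

The exclusive-use operator of [1] is faster because it has more spectrum. In this paper, we give both operators the same mean capacity and ask whether the interrupted channel can be the faster one, and by how much.

The delay formula of [1] suggests that it cannot. However, a classical comparison of time division with frequency division shows that a periodic channel can nearly halve the delay of fixed-length packets [2]–[4]. The real question is whether some other PU traffic, combined with some other service distribution, can do better. We answer it for Poisson arrivals, finite-variance service times and first-come first-served (FCFS) service.

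We first consider arbitrary stationary ergodic PU traffic with duty cycle $\beta$. The exclusive-use delay is the sum of a mean service time $x_E$ and a mean waiting time $w_E$. At every stable load, we prove that the shared-use delay satisfies
$$T_S\ \ge\ \Big(1-\frac{\beta^2}{2}\Big)x_E+\Big(1-\beta^2+\frac{\beta^3}{3}\Big)w_E .$$
Neither coefficient can be increased for any $\beta$. The first is the classical time-division gain. The second is smaller, and it is approached by PU traffic that mixes long idle periods with many very short ones.

We next consider the renewal traffic of [1], with finite-variance ON periods. We characterize the ON and OFF distributions that permit a gain, and we show that the gain is always less than a factor of two. At loads up to $1/2$, no renewal traffic saves more than time division does.

We then return to the monopoly market of [1]. Although the delay can fall almost threefold, revenue and welfare can never double.

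Section II reviews related work and Section III describes the model. Sections IV and V treat the two types of PU traffic, and Section VI treats pricing. Section VII gives numerical values and Section VIII concludes. Proofs are in the appendices.

## II. Related Work

The closest results are the delay analyses of time division by Lam [2] and Rubin [3]; see also [4, Sec. 3.5]. They show that one slot per frame can give lower delay than the corresponding frequency subband. Rom and Sidi [5] analyze frames with several slots per user, and Foltz and Bruck [6] show that time division is also preferable for periodic broadcast. These works evaluate or construct schedules. To our knowledge, neither a sharp limit over all interruption patterns and service distributions nor a gain exceeding a factor of two has been reported.

Other results favor constant capacity. Rolski [7] proved Ross's conjecture that a randomly varying arrival rate increases the mean wait. A similar convexity argument shows that varying capacity increases the mean *workload*, and we use this fact. It does not order the delays, because the time needed to clear a workload is itself random. Bonald, Borst and Proutière [8] obtain comparisons with constant-rate systems under processor sharing. Berry et al. [9] ask our economic question in a static congestion model, and find that at equal mean bandwidth a provider prefers the more reliable band. In a queueing model this preference can reverse, and we find the largest possible reversal.

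Queues with general ON-OFF interruptions are studied by Federgruen and Green [10] and by Sengupta [11], who relates the workload to an auxiliary GI/G/1 queue. Replacing jobs by busy periods is a classical device in that literature. We combine it with Loynes' representation of the workload [12] and Brumelle's relation between customer and time averages [13]. The main new step is the pathwise inequality (11).

## III. System Model

### A. SUs

The SUs that join an operator arrive as a Poisson process of rate $\lambda$. Their service times on the full, uninterrupted channel are i.i.d. copies of $X>0$, with $\mathbf E[X^2]<\infty$. Densities are not required. Service is FCFS, and an interrupted job resumes without overhead. We write $A(r)$ for the total service time of the jobs that arrive in $[-r,0)$.

### B. Shared-Use Operator

Let $\iota(t)=1$ when the PUs are ON and $\iota(t)=0$ when they are OFF. This process is stationary, ergodic and independent of the SUs, and it switches finitely often in bounded intervals. We set
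$$\beta=\mathbf P(\iota(0)=1)\in(0,1),\qquad k=1-\beta,\qquad \rho=\lambda\mathbf E[X]/k,$$
and assume that $0<\rho<1$. The SUs are served by the OFF-time measure $C(dt)=(1-\iota(t))\,dt$.

Our proofs also use servers that deliver work in instantaneous bursts. A *capacity* is a stationary random measure $K$ on $\mathbb R$, possibly with atoms, that is independent of the jobs. We require $K(-a,0]/a$ and $K(0,a]/a$ to converge almost surely to the intensity of $K$, which must exceed the mean input rate. The stationary workload [12], and the delay of a job of size $u\ge0$ arriving at time $0$, are
$$W=\sup_{r\ge0}\{A(r)-K(-r,0]\},\qquad D(u)=\inf\{t\ge0:K(0,t]\ge W+u\}. \tag{1}$$
We write $d(u)=\mathbf E[D(u)]$. Since the arrivals are Poisson, the mean shared-use delay is $T_S=\mathbf E[d(X)]$ with $K=C$. It may be infinite.

### C. Exclusive-Use Operator

Unlike its counterpart in [1], this operator owns a single band, of width $b$ relative to the shared channel. The transmission rate is proportional to the width. By the Pollaczek–Khinchin formula, the mean delay is
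$$T_b(\lambda)=\frac{\mathbf E[X]}{b}+\frac{\lambda\mathbf E[X^2]}{2b(b-\lambda\mathbf E[X])}.$$
Equal mean capacity means $b=k$. The delay is then
$$T_E=x_E+w_E,\qquad x_E=\frac{\mathbf E[X]}{k},\qquad w_E=\frac{\lambda\mathbf E[X^2]}{2k^2(1-\rho)}.$$

## IV. Type I: General Stationary PU Traffic

In this section, we first bound the shared-use delay from below. We then give PU traffic that approaches the bound.

### A. Queueing Delay Analysis

For a capacity $K$, let $H_K(w)=\inf\{a\ge0:K(-a,0]\ge w\}$. This is how far back one must look to find $w$ units of service. The following two lemmas are proved in Appendix A.

**Lemma 1.** *For every capacity $K$ and every $u\ge0$,*
$$d(u)=\mathbf E\Big[\sup_{r\ge0}\{H_K(A(r)+u)-r\}\Big].$$

**Lemma 2.** *Let $K$ have intensity one. Let the jobs arrive at Poisson rate $\lambda'$ with i.i.d. sizes $B>0$, where $\mathbf E[B^2]<\infty$ and $\rho'=\lambda'\mathbf E[B]<1$. Put $w'=\lambda'\mathbf E[B^2]/(2(1-\rho'))$, and let $B_e$ have density $\mathbf P(B>u)/\mathbf E[B]$. Then*
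$$\mathbf E[d(B_e)]\ge\frac{w'}{\rho'},\qquad d(0)\ge\frac{w'}{3},\qquad d(0)\ge\frac{w'}{(1+\sqrt{1-\rho'})^2}.$$

Lemma 2 contains the factor three but does not involve the duty cycle. To obtain the exact dependence on $\beta$, we apply it to an auxiliary queue. The clock of that queue runs only while the PUs are ON, and its jobs are the busy periods of a channel without PUs. This gives our main result, which is proved in Appendix B.

**Theorem 1.** *In the model of Section III,*
$$T_S\ \ge\ \Big(1-\frac{\beta^2}{2}\Big)x_E+\Big(1-\beta^2+\frac{\beta^3}{3}\Big)w_E . \tag{2}$$
*In particular, $T_S>T_E/3$. Moreover,*
$$T_S\ge \frac{w_E}{(1+\sqrt{1-\rho})^2}. \tag{3}$$

Since $x_E/w_E\le2(1-\rho)/\rho$, inequality (3) shows that any relative advantage of shared use vanishes uniformly as $\rho\to1$.

### B. Extremal Traffic

We use two examples. Both have frames of unit length and a uniformly random phase.

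- **Time division.** Each frame has one OFF period of length $k$, and every job has $X=k$.
- **Two-scale traffic.** Fix $\varepsilon\in(0,k)$, $\ell\in(0,1)$ and a large integer $n$. Each frame starts with an OFF period of length $z=(k-\varepsilon)/(1-\varepsilon)$. The rest of the frame consists of $n$ equal mini-slots, each OFF for its first fraction $\varepsilon$. The duty cycle is exactly $\beta$. Long jobs of size $k-\varepsilon$ arrive at rate $\ell$, and short jobs of size $n^{-2}$ arrive at rate $n$.

To see why the second example gains more, take $\beta$ near one and $\ell$ small. A long job blocks the exclusive band for one time unit, so the total wait of the short jobs behind it is about $n/2$. It blocks the shared channel only until the next long OFF period. That takes a uniform time $U$, so the total wait is about $n\,\mathbf E[U^2]/2=n/6$. When no long job is present, the mini-slots serve the short jobs almost at once.

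The next theorem is proved in Appendix C. Its first part is the classical gain of [2]–[4], adapted to service that can resume.

**Theorem 2.** *Fix $\beta\in(0,1)$.*

*(a) Under time division, $T_S=T_E-\beta^2x_E/2$ at every stable load.*

*(b) Neither coefficient in (2) can be increased. Over all PU traffic with duty cycle $\beta$, all service distributions and all loads allowed in Section III,*
$$\inf \frac{T_S}{T_E}=1-\beta^2+\frac{\beta^3}{3}.$$

The delay formula of [1] inserts an effective service time $X_e$, with $\mathbf E[X_e\mid X]=X/k$, into the M/G/1 formula. By Jensen's inequality, the result is never below $T_E$. Part (a) shows that this formula is only an approximation for general ON and OFF periods, and that it can rank the two leases in the wrong order.

## V. Type II: Renewal PU Traffic

We now let the ON periods $Y$ and the OFF periods $Z$ form two independent i.i.d. sequences, as in [1]. We assume $\mathbf E[Y^2]<\infty$ and $\mathbf E[Z]<\infty$, and we define
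$$m_Z(w)=\sum_{j\ge1}\mathbf P(Z_1+\dots+Z_j<w).$$
The following result is proved in Appendix D.

**Theorem 3.** *For such renewal traffic, the following hold.*

*(a) There exist a service distribution and a load with $T_S<T_E$ if and only if*
$$\frac{w}{\mathbf E[Z]}-m_Z(w)>\frac{\mathbf E[Y^2]}{2\,\mathbf E[Y]^2}\quad\text{for some }w>0. \tag{4}$$

*(b) If $\rho\le1/2$, then $T_S\ge T_E-\beta^2x_E/2$, with equality under time division.*

*(c) At every stable load, $T_S>T_E/2$. No larger constant is valid for all duty cycles and loads.*

A gain beyond a factor of two therefore requires PU traffic outside this renewal class.

## VI. Optimal Pricing in the Monopoly Market

We adopt the market of [1]. Potential SUs arrive at rate $\Lambda$, and their delay sensitivities $\theta$ are uniform on $[0,\theta_{\sf up}]$. An SU joins if $V-\theta T-c>0$, where $V>0$ is the reward, $c$ is the price and $T$ is the mean delay.

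The highest price at which a fraction $p$ joins in equilibrium is $V-\theta_{\sf up}\,p\,T(\Lambda p)$. The optimal revenue and social welfare are therefore
$$R=\sup_p\big\{Vp-\theta_{\sf up}\,p^2\,T(\Lambda p)\big\},\qquad S=\sup_p\big\{Vp-\tfrac12\theta_{\sf up}\,p^2\,T(\Lambda p)\big\}. \tag{5}$$
Here $p$ ranges over the values in $(0,1]$ with finite delay, together with $p=0$, which yields zero. We write $R_S,S_S$ when $T=T_S$, and $R_E,S_E$ when $T=T_E$. The next result is proved in Appendix E.

**Theorem 4.** *Consider any PU traffic and service distribution allowed in Section III.*

*(a) At every load $\rho<1$, we have $T_S\ge T_{b^*}$, where $b^*=2(1-\beta)/(2-\beta^2)$.*

*(b) In the market above,*
$$R_S\le\frac{2}{2-\beta^2}R_E,\qquad S_S\le\frac{2}{2-\beta^2}S_E .$$

*For each $\beta$, neither $b^*$ nor the factors in (b) can be reduced, even for renewal traffic.*

Part (a) gives a rule for comparing leases that requires only the duty cycle. An exclusive band of width $b^*$ is always at least as fast as the shared channel.

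## VII. Numerical Results

Table I evaluates the sharp constants. The duty cycles $0.25$ and $0.75$ are those of the light and heavy PU traffic models in [1].

**Table I. Best possible performance of shared use**

| Duty cycle $\beta$ | 0.25 | 0.50 | 0.75 | 0.90 | $\to1$ |
|---|---|---|---|---|---|
| $\inf T_S/T_E$, general traffic | 0.943 | 0.792 | 0.578 | 0.433 | 1/3 |
| $\inf T_S/T_E$, renewal traffic, $\rho\le1/2$ | 0.969 | 0.875 | 0.719 | 0.595 | 1/2 |
| $\sup R_S/R_E=\sup S_S/S_E$ | 1.032 | 1.143 | 1.391 | 1.681 | 2 |
| Sufficient exclusive width $b^*$ | 0.774 | 0.571 | 0.348 | 0.168 | 0 |

Condition (4) explains why no gain could appear in the five examples of [1]. Its right side is at least $1/2$. Its left side is zero for exponential OFF periods and below $1/4$ for two-stage Erlang OFF periods, and these are the only cases used there. By Wald's identity, the left side never exceeds one, so exponential ON periods also rule out a gain.

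## VIII. Conclusion

We have compared shared-use and exclusive-use spectrum at equal mean capacity, for Poisson SUs served in order of arrival. At duty cycle $\beta$, the best possible delay ratio is $1-\beta^2+\beta^3/3$. Over all duty cycles, the limiting gain is three for general stationary PU traffic and two for renewal traffic. With uniform delay sensitivities, the best possible revenue and welfare factor is $2/(2-\beta^2)$.

These bounds hold at all stable loads and are approached in light traffic. We have not determined the best ratio at each fixed load for general traffic, or for renewal traffic at loads above $1/2$.

## Appendix A. Proofs of Lemmas 1 and 2

### Proof of Lemma 1

By (1),
$$d(u)=\int_0^\infty\mathbf P\big(\exists r\ge0:\ K(-r,t]<A(r)+u\big)\,dt .$$
Since $K$ is stationary and independent of $A$, we may replace $K(-r,t]$ by $K(-r-t,0]$. Let $M$ be the supremum in the lemma. The resulting event contains $\{M>t\}$ and is contained in $\{M\ge t\}$. Integrating over $t$ gives $\mathbf E[M]$. ∎

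### Proof of Lemma 2

Conditioning on the arrivals gives
$$\mathbf E[W]\ge\mathbf E\Big[\sup_r\{A(r)-r\}\Big]=w'. \tag{6}$$

Consider a job of size $B$ arriving at time $0$. Its size is independent of $(W,K)$. Put $D_0=D(0)$ and $D_1=D(B)$. The job is the oldest unfinished one during $[D_0,D_1)$, and its remaining work at time $t$ is
$$q(t)=\min\{B,(W+B-K(0,t])^+\}.$$

The workload is the sum of the remaining work of all earlier jobs. Campbell's formula [13], [14] therefore gives
$$\mathbf E[W]=\lambda'\,\mathbf E\int_0^\infty q(t)\,dt=\lambda'\,\mathbf E\int_0^BD(u)\,du=\rho'\,\mathbf E[d(B_e)]. \tag{7}$$
Together with (6), this proves the first inequality.

Let $f(t)=q(t)-B\,\mathbf 1\{t<D_0\}$. This function takes values in $[0,B]$ and vanishes outside $[D_0,D_1]$. By (7),
$$\mathbf E[W]=\rho'd(0)+\lambda'\,\mathbf E\int_0^\infty f(t)\,dt. \tag{8}$$

Next, $D(0)>t$ holds exactly when some job that arrived before time $0$ is the oldest unfinished job at time $t$. Campbell's formula gives
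$$\mathbf P(D_0>t)=\lambda'\int_t^\infty\mathbf P(D_0\le s<D_1)\,ds. \tag{9}$$
Integrating over $t$, we obtain
$$d(0)=\lambda'\,\mathbf E\int_{D_0}^{D_1}t\,dt. \tag{10}$$
These identities hold in $[0,\infty]$.

We now compare the integrals in (8) and (10) on each sample path:
$$
\begin{aligned}
\int_{D_0}^{D_1}t\,dt-\frac12\int_0^\infty f\,dt
&\ge\frac1B\int_0^\infty\Big(t-\frac B2\Big)f\,dt
\ \ge\ \frac1B\int_0^B\Big(t-\frac B2\Big)f\,dt\\
&\ge\frac1B\int_0^B\Big(t-\frac B2\Big)q\,dt
\ =\ \frac1{2B}\int_{(0,B]}t(B-t)\,dq(t)\\
&\ge-\frac1{2B}\int_{(0,B]}t(B-t)\,K(dt).
\end{aligned}\tag{11}
$$
The first step uses $f\le B\,\mathbf 1_{[D_0,D_1]}$, and the second uses $f\ge0$. The third uses $\int_0^s(t-B/2)\,dt\le0$ with $s=\min\{D_0,B\}$. The equality is an integration by parts, and the last step uses $-dq\le K(dt)$.

Given $B$, the last expression has mean $-B^2/12$. Hence (6), (8), (10) and (11) yield
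$$w'\le(2+\rho')\,d(0)+\frac{\lambda'\mathbf E[B^2]}{6}=(2+\rho')\,d(0)+\frac{1-\rho'}{3}\,w'.$$
This rearranges to $d(0)\ge w'/3$.

Finally, $\int f\,dt\le B(D_1-D_0)$, and (10) gives $\lambda'\mathbf E[(D_1-D_0)^2]\le2d(0)$. By (6), (8) and the Cauchy–Schwarz inequality,
$$w'\le\rho'd(0)+2\sqrt{(1-\rho')\,w'\,d(0)} .$$
The right side increases with $d(0)$ and equals $w'$ at $d(0)=w'/(1+\sqrt{1-\rho'})^2$. This proves the third inequality. ∎

## Appendix B. Proof of Theorem 1

Inequality (3) follows from $T_S\ge d(0)$ and Lemma 2, applied with $K=C/k$ and $B=X/k$.

To prove (2), put
$$H=H_C,\qquad h=\beta/k,\qquad \nu=\lambda\mathbf E[X]=k\rho,\qquad M_u=\sup_{r\ge0}\{H(A(r)+u)-r\}.$$
The subscripts "on" and "off" denote conditioning on the PU state at time $0$. This conditioning does not affect the SUs. By Lemma 1,
$$T_S=k\,\mathbf E_{\rm off}[M_X]+\beta\,\mathbf E_{\rm on}[M_X]. \tag{12}$$

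**Step 1: the OFF term.** The interval $(-H(w),0]$ contains exactly $w$ units of OFF time. Its ON time is $\int_0^\infty\iota(-t)\mathbf 1\{C(-t,0]<w\}\,dt$. Shifting time by $t$ inside the expectation gives
$$\mathbf E[(1-\iota(0))H(w)]=kw+\mathbf E\Big[\iota(0)\int_0^\infty(1-\iota(t))\mathbf 1\{C(0,t]<w\}\,dt\Big]=kw+\beta w=w .$$
Thus $\mathbf E_{\rm off}[H(w)]=w/k$. Conditioning on the SU input, we obtain
$$\mathbf E_{\rm off}[M_X]\ge\mathbf E\Big[\sup_r\Big\{\frac{A(r)+X}{k}-r\Big\}\Big]=x_E+w_E. \tag{13}$$

**Step 2: the ON clock.** Let $a(t)=h^{-1}\int_0^t\iota(s)\,ds$ for $t\in\mathbb R$, and let $K$ be the image of $C$ under $a$. Each OFF period becomes an atom of $K$. When the PUs are ON at time $0$, splitting $(-H(w),0]$ into OFF time and ON time gives
$$H(w)=w+h\,H_K(w). \tag{14}$$

We check that $K$ is a capacity of intensity one under $\mathbf P_{\rm on}$. Let $g$ be a bounded functional, and let $G(a)$ be its value on $K$ shifted by $a$. Stationarity of $\iota$ gives
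$$\beta L\,\mathbf E_{\rm on}[g(K)]=\mathbf E\int_0^L\iota(t)\,G(a(t))\,dt=h\,\mathbf E\int_0^{a(L)}G(a)\,da .$$
Composing $g$ with a fixed shift changes the right side by an amount bounded independently of $L$. Letting $L\to\infty$ shows that $K$ is stationary.

The same time shift as in Step 1 gives, for $s>0$,
$$\mathbf E[\iota(0)K(-s,0]]=\mathbf E\Big[(1-\iota(0))\int_0^\infty\iota(t)\mathbf 1\{a(t)<s\}\,dt\Big]=khs=\beta s .$$
Hence the intensity is one. The required almost sure limits follow from the ergodic theorem for $\iota$.

**Step 3: the service part of the ON term.** Let $\xi$ be an independent exponential variable of rate $\lambda$. Decomposing at the last arrival before time $0$ shows that, given $H$, the variable $M_0$ has the law of $(M_X-\xi)^+$. Since $\mathbf E[\min\{m,\xi\}]=\mathbf P(\xi<m)/\lambda$ for each $m\ge0$,
$$\mathbf E_{\rm on}[M_X]=\mathbf E_{\rm on}[M_0]+\frac{\mathbf P_{\rm on}(M_0>0)}{\lambda}.$$

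Markov's inequality gives $\mathbf P_{\rm on}(H_K(w)<s)\le s/w$. Thus $H_K(w)$ stochastically dominates $Uw$, where $U$ is uniform on $[0,1]$. For a fixed arrival path, (14) implies
$$\mathbf P_{\rm on}(M_0>0\mid A)\ge\sup_r\mathbf P\big((1+hU)A(r)>r\mid A\big)=\mathbf P\big(\exists r:(1+hU)A(r)>r\mid A\big).$$
The equality holds because the events are nested intervals of values of $U$.

For fixed $U$, the last event says that a stationary M/G/1 queue of load $\nu(1+hU)\le\rho$ is busy. Its probability equals that load. Therefore
$$\mathbf E_{\rm on}[M_X]\ge\mathbf E_{\rm on}[M_0]+\Big(1+\frac h2\Big)\mathbf E[X]=\mathbf E_{\rm on}[M_0]+\Big(1-\frac\beta2\Big)x_E. \tag{15}$$

**Step 4: the waiting part of the ON term.** Feed the same SUs to an uninterrupted channel of rate one. This is an M/G/1 queue of load $\nu$. Let $W_c$ be its workload at time $0$, and let $\sigma$ be the age of its current busy period, with $\sigma=0$ if it is idle. Let $B$ denote the length of a busy period. The standard formulas [15] are
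$$\mathbf E[B]=\frac{\mathbf E[X]}{1-\nu},\qquad \mathbf E[B^2]=\frac{\mathbf E[X^2]}{(1-\nu)^3},\qquad \mathbf E[W_c]=\frac{k^2(1-\rho)}{1-\nu}\,w_E .$$
Moreover, $\sigma=0$ with probability $1-\nu$, and otherwise $\sigma$ has the law of $B_e$.

For $v\ge0$, let $r_v$ be the largest $r$ such that this queue has idle time $v$ in $[-r,0]$. Then $r_v=v+\sigma+A'(v)$, where $A'(v)$ is the total length of the completed busy periods in $[-r_v,0]$. The idle periods are exponential and the queue is regenerative. Hence $A'$ is compound Poisson with rate $\lambda$ and jumps $B$, and it is independent of $\sigma$.

The queue is empty just before $-r_v$, so conservation of work gives $A(r_v)=W_c+\sigma+A'(v)$. We restrict the supremum defining $M_0$ to the points $r_v$, use (14) and the monotonicity of $H_K$, and substitute $v=hs$. This yields
$$M_0\ge W_c+h\sup_{s\ge0}\big\{H_K(A'(hs)+\sigma)-s\big\}.$$

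By Lemma 1, the last supremum has mean $\mathbf E[d(\sigma)]$. Here $d$ refers to the auxiliary queue with capacity $K$, arrival rate $\lambda'=\lambda h$ and job sizes $B$. For that queue,
$$\rho'=\frac{h\nu}{1-\nu},\qquad 1-\rho'=\frac{1-\rho}{1-\nu}>0,\qquad hw'=\frac{\beta^2w_E}{(1-\nu)^2}.$$
The first two inequalities of Lemma 2 give
$$h\,\mathbf E[d(\sigma)]\ge hw'\Big(\frac{1-\nu}{3}+\frac{\nu}{\rho'}\Big)=\frac{\beta^2/3+\beta k}{1-\nu}\,w_E .$$
We add $\mathbf E[W_c]$ and use $k(1-\rho)+\beta=1-\nu$ to obtain
$$\mathbf E_{\rm on}[M_0]\ge\Big(k+\frac{\beta^2}{3(1-\nu)}\Big)w_E\ge\Big(k+\frac{\beta^2}{3}\Big)w_E. \tag{16}$$

Substituting (13), (15) and (16) into (12) proves (2). Both coefficients in (2) exceed $1/3$ for $\beta<1$. ∎

## Appendix C. Proof of Theorem 2

**(a)** Under time division, $x_E=1$ and $\rho=\lambda$. Let $c(t)=\int_0^t(1-\iota(s))\,ds$ for $t\in\mathbb R$, and let $N(r)=A(r)/k$. Every interval of integer length $j$ contains OFF time $jk$. Hence
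$$A(r)-C(-r,0]=c(N(r)-r).$$
It follows that $W=c(W_E)$ and $W+k=c(W_E+1)$, where $W_E=\sup_r\{N(r)-r\}$ is the waiting time on the exclusive band.

Let $\Gamma$ be the elapsed part of the ON period at time $W_E$, with $\Gamma=0$ if the PUs are then OFF. By (1) and periodicity,
$$D(k)=W_E+1-\Gamma,\qquad D(0)=(W_E-\Gamma)^+.$$
Since the phase is uniform, $\Gamma$ is independent of $W_E$ and $\mathbf P(\Gamma>v)=(\beta-v)^+$. Thus $\mathbf E[\Gamma]=\beta^2/2$, which proves (a).

**(b)** Letting $\lambda\to0$ in (a) shows that the coefficient of $x_E$ is sharp.

For the other coefficient, we first bound $d(0)$ under time division. The M/D/1 waiting time $W_E$ is positive with probability $\lambda$, and it then includes a residual service time that is uniform on $[0,1]$. Hence $\mathbf P(W_E>v)\ge\lambda(1-v)$, and
$$d(0)\le\frac{\lambda}{2(1-\lambda)}-\lambda\int_0^\beta(1-v)(\beta-v)\,dv=\frac{\lambda}{2(1-\lambda)}\Big[1-(1-\lambda)\Big(\beta^2-\frac{\beta^3}{3}\Big)\Big]. \tag{17}$$

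Now consider two-scale traffic. Write $C=C^\circ+C'$, where $C^\circ$ has rate $1-\varepsilon$ on the initial OFF period of length $z$ and rate zero elsewhere. Form two comparison queues, in which $C^\circ$ serves only the long jobs and $C'$ serves only the short jobs. By (1), $W\le W^\circ+W'$, and so
$$D(u^\circ+u')\le\max\{D^\circ(u^\circ),D'(u')\}.$$

After rescaling work, the first queue is time division with duty cycle $1-z$ and arrival rate $\ell$. For the second queue, $C'(s,t]\ge\varepsilon(t-s-1/n)$, so $H_{C'}(w)\le w/\varepsilon+1/n$. By Lemma 1, $\mathbf E[D'(n^{-2})]$ is at most $1/n$ plus the mean delay of an M/D/1 queue with arrival rate $n$ and service time $n^{-2}/\varepsilon$. It therefore tends to zero as $n\to\infty$.

The long jobs form a vanishing fraction of all jobs, and their mean delay stays bounded. Consequently, $\limsup_nT_S\le\mathbf E[D^\circ(0)]$. Meanwhile,
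$$x_E\to0,\qquad w_E\to\frac{\ell j^2}{2(1-\ell j)},\qquad\text{where } j=1-\varepsilon/k .$$
Next let $\varepsilon\to0$, so that $1-z\to\beta$ and $j\to1$. By (17), the limiting value of $T_S/w_E$ is at most $1-(1-\ell)(\beta^2-\beta^3/3)$. Letting $\ell\to0$ shows that the coefficient of $w_E$ is sharp, and that $\inf T_S/T_E\le1-\beta^2+\beta^3/3$.

The reverse inequality follows from (2), because $1-\beta^2/2>1-\beta^2+\beta^3/3$. ∎

## Appendix D. Proof of Theorem 3

Looking backward from an ON instant, one sees an elapsed ON period $Y_0$ of mean $\mathbf E[Y^2]/(2\mathbf E[Y])$, followed by independent periods $Z_1,Y_1,Z_2,\dots$. Hence
$$\mathbf E_{\rm on}[H(w)]=w+\mathbf E[Y_0]+\mathbf E[Y]\,m_Z(w),\qquad w>0.$$
We combine this with $\mathbf E_{\rm off}[H(w)]=w/k$ and $\mathbf E[Y]/\mathbf E[Z]=\beta/k$. The result is $\mathbf E[H(w)]=w/k-\psi(w)$, where
$$\psi(w)=\beta\,\mathbf E[Y]\Big(\frac{w}{\mathbf E[Z]}-m_Z(w)-\frac{\mathbf E[Y^2]}{2\,\mathbf E[Y]^2}\Big).$$

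Put $y=\beta\mathbf E[Y]/2$. Wald's identity gives $m_Z(w)\ge w/\mathbf E[Z]-1$. We also have $m_Z\ge0$ and $\mathbf E[Y^2]\ge\mathbf E[Y]^2$. Thus
$$\psi(w)\le\min\{y,\ \beta^2w/k-y\}. \tag{18}$$

Let $r^*$ be the smallest maximizer of $A(r)/k-r$. It depends only on earlier arrivals and equals zero with probability $1-\rho$. Taking $r=r^*$ in Lemma 1 gives
$$T_S\ge T_E-\mathbf E[\psi(A(r^*)+X)]. \tag{19}$$

**(a)** If (4) fails, then $\psi\le0$, and (19) gives $T_S\ge T_E$.

Suppose instead that $\psi(w_0)>0$, and take $X=w_0$. Fix $\kappa>1/k$. For all $w$, we have $H(w)\le\kappa w+\Xi$, where
$$\Xi=Y_0+\sup_{j\ge0}\sum_{i=1}^j\big(Y_i-(\kappa-1)Z_i\big).$$
If time $0$ is OFF, $Y_0$ here denotes the last complete ON period. The random walk has negative drift, and the positive part of its step has a finite second moment. Its supremum therefore has finite mean by the Kiefer–Wolfowitz theorem [15, Ch. X]. It follows that $M_X$ is integrable for small $\lambda$.

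Write $A(r)=A_1(\lambda r)$, where $A_1$ has unit arrival rate. Then
$$M_X=\sup_r\{H(A_1(r)+w_0)-r/\lambda\},$$
which decreases to $H(w_0)$ as $\lambda\downarrow0$. By dominated convergence, $T_S\to w_0/k-\psi(w_0)$, whereas $T_E\to w_0/k$. Hence $T_S<T_E$ for small $\lambda$.

**(b)** By (18) and (19),
$$T_E-T_S\le\rho y+(1-\rho)\min\{y,\ \beta^2x_E-y\}.$$
For $\rho\le1/2$, the right side is at most
$$\rho y+\big(\tfrac12-\rho\big)y+\tfrac12(\beta^2x_E-y)=\beta^2x_E/2 .$$
Time division is renewal traffic, and it attains equality by Theorem 2(a).

**(c)** Inequalities (18) and (19) give $T_S\ge T_E-y$. Taking $r=0$ in Lemma 1 and using (18) gives $T_S\ge y+(1-\beta^2)x_E$. Adding the two bounds shows that $2T_S>T_E$. Under time division, the ratio tends to $1/2$ as $\lambda\to0$ and $\beta\to1$. ∎

## Appendix E. Proof of Theorem 4

Put $\gamma=1-\beta^2/2$, so that $b^*=k/\gamma$. Then
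$$T_{b^*}=\gamma x_E+\gamma^2\,\frac{1-\rho}{1-\gamma\rho}\,w_E,\qquad \gamma^2=1-\beta^2+\frac{\beta^4}{4}\le1-\beta^2+\frac{\beta^3}{3}.$$
Part (a) now follows from (2).

Since $T_{b^*}(\lambda)=\gamma\,T_E(\gamma\lambda)$, part (a) gives
$$Vp-\theta_{\sf up}\,p^2\,T_S(\Lambda p)\le\frac1\gamma\Big[V\gamma p-\theta_{\sf up}(\gamma p)^2\,T_E(\Lambda\gamma p)\Big]\le\frac{R_E}{\gamma}.$$
By (5), the welfare bound is the same statement with $\theta_{\sf up}$ halved. This proves (b).

For sharpness, take time division, for which $x_E=1$ and $T_S\to\gamma=\mathbf E[X]/b^*$ as $\lambda\to0$. Every band with $b<b^*$ is then slower at small loads.

Next, let $\theta_{\sf up}\to\infty$ and choose $p=V/(2\gamma\theta_{\sf up})$ in (5). This gives
$$\liminf\theta_{\sf up}R_S\ge \frac{V^2}{4\gamma}.$$
Since $T_E\ge1$, we also have $\theta_{\sf up}R_E\le V^2/4$. Hence $R_S/R_E\to1/\gamma$. Halving $\theta_{\sf up}$ gives the same limit for $S_S/S_E$. ∎
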